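# Efficiency and Limits of Least-Squares Cross-Validation in Fixed-Domain Pair Correlation Function Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a planar Cox process is observed in a fixed window and its known intensity grows in proportion to $n$, the isotropic kernel estimator of the pair correlation function estimates the realized pair correlation function of the driving field. We show that, with Guan's least-squares cross-validation bandwidth, it does so at the rate $n^{-1/2}$ in $L^2$ and attains the local asymptotic minimax bound. Under mild conditions on the kernel, window, intensity and largest bandwidth, this holds conditionally on every nonzero square integrable field. No smoothness or mixing is needed. Three examples mark the limits of the result. Every nonrandom bandwidth sequence is inefficient for some continuous field. For one field that lies in $L^p$ for all $p<2$, no choice of bandwidth gives the rate $n^{-1/2}$. Without averaging over directions, no estimator has a rate valid for all continuous fields.

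KEY WORDS: Bandwidth Selection, Cox Process, Efficiency, Infill Asymptotics, Pair Correlation Function.

# 1. INTRODUCTION

Let $N$ be a Cox process in a window $D\subset\mathbb R^2$ with random intensity $n\lambda(x)Z(x)$. Here $\lambda$ is known, $n$ is a positive integer, and $Z\ge0$ is a random field with mean one. If $E[Z(x)Z(y)]=g(|x-y|)$, then $g$ is the pair correlation function (PCF) of $N$. Put
$$\gamma(u)=|D\cap(D-u)|,\qquad w(x,y)=\{n^2\lambda(x)\lambda(y)\gamma(x-y)\}^{-1},\qquad k_h(t)=k(t/h)/h .$$
The isotropic kernel estimator of $g$ (Møller and Waagepetersen 2004) is
$$\hat g_h(t)=\sum_{x,y}^{\ne}w(x,y)\frac{k_h(t-|x-y|)}{2\pi|x-y|},\tag{1}$$
where $\sum^{\ne}$ runs over tuples of distinct events. For lags up to $r$, Guan (2007) proposed choosing $h$ to minimize the least-squares cross-validation (LSCV) criterion
$$M_n(h)=2\pi\int_0^r\hat g_h(t)^2\,t\,dt-2\sum^{\ne}_{|x-y|\le r}w(x,y)\,\hat g_h^{-(x,y)}(|x-y|),\tag{2}$$
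in which $\hat g_h^{-(x,y)}$ is computed without the events $x$ and $y$. Following Jalilian and Waagepetersen (2018), we also consider the *fast criterion*, which removes only the terms $(x,y)$ and $(y,x)$ from (1).

Guan proved, for the directional version of (1), that the criterion is asymptotically unbiased for the risk, up to a constant. His theorem assumes a growing window and cumulant conditions up to order four, and it does not describe the minimizer. His simulations take place in the unit square, where the competitor is the rule $h\propto n^{-1/2}$ of Stoyan and Stoyan (1994). This suggests asking how well any bandwidth can perform when $D$ is fixed and $n\to\infty$.

In that regime the data reveal at most the restriction of $Z$ to $D$, so $g$ itself cannot in general be estimated consistently. Set $Z=0$ outside $D$. The quantity that (1) estimates is the *realized PCF*
$$G(t)=\operatorname*{avg}_{|u|=t}\Gamma_Z(u),\qquad \Gamma_Z(u)=\frac1{\gamma(u)}\int Z(x)Z(x+u)\,dx,\tag{3}$$
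where avg is the mean over the circle. It satisfies $EG=g$, and it is the estimate one would compute if the field were observed. We condition on $Z$ throughout. Thus $Z$ is a fixed function and $N$ is Poisson with intensity measure $\nu(dx)=n\lambda(x)Z(x)\,dx$.

Estimating $G$ is essentially estimating the density of an interpoint distance. Frees (1994) discovered that such densities can be estimated at the rate $n^{-1/2}$. Giné and Mason (2007) proved functional limit theorems that are uniform in the bandwidth, and Schick and Wefelmeyer (2004) treated densities of sums. As far as we know, this literature either centers the estimator at its mean or removes the bias by a smoothness assumption. Cross-validation for related estimators was proposed by Mugdadi and Ahmad (2004) and, for dyadic data, by Bravo *et al.* (2026). The model for a smoothness-free theorem on LSCV is Stone (1984), which concerns ordinary density estimation. For growing windows, Mastrilli (2025) showed that nonparametric rates for $g$ are unavoidable over Hölder classes.

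This article shows that LSCV estimates $G$ efficiently for every nonzero $Z\in L^2(D)$, under conditions (4)–(6) below, and determines how far that statement extends. The problem is a borderline one. Single events contribute order $1/n$ to the squared error, and pairs contribute order $1/(n^2h)$. The squared bias is $o(h)$, and no better bound holds for all continuous fields. Efficient bandwidths therefore exist, but they may exceed $1/n$ only by an arbitrarily slowly growing factor that depends on $Z$.

The bias bound comes from the half derivative gained by averaging over circles. This effect is familiar from radial positive definite functions (Schoenberg 1938) and from the distance set problem (Falconer 1985; Mattila 1987).

# 2. LEAST-SQUARES CROSS-VALIDATION IN A FIXED WINDOW

Bandwidths range over $(0,H]$ for a fixed $H$, and $r_1=r+H$. We assume throughout that
$$D\text{ is bounded with nonempty interior, and }0<\inf\lambda\le\sup\lambda<\infty,\tag{4}$$
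$$k\text{ is a symmetric probability density, Lipschitz on }\mathbb R\text{ and zero outside }[-1,1],\tag{5}$$
$$\gamma(u)>0\text{ for }|u|\le r_1,\qquad \gamma(u)>|D|/2\text{ for }|u|\le H.\tag{6}$$
The Epanechnikov kernel satisfies (5). The unit square satisfies (6) with Guan's values $r\le H=.2$.

For functions of the lag, let $\langle f,f'\rangle=2\pi\int_0^\infty ff'\,t\,dt$, with norm $\|f\|$, and let $\|f\|_r=\|f1_{[0,r]}\|$. The integrated squared error is $R_n(h)=\|\hat g_h-G\|_r^2$. Define
$$\ell_x(t)=\frac2{\lambda(x)}\operatorname*{avg}_{|u|=t}\frac{Z(x+u)}{\gamma(u)},\qquad L_n=\frac1n\int\ell_x\,(N-\nu)(dx).$$
We set $G$ and $\ell_x$ to zero outside $[0,r_1]$. Let $\mathbb G$ be the centered Gaussian element of $L^2([0,r],2\pi t\,dt)$ with
$$\operatorname{Var}\langle f,\mathbb G\rangle=\int\langle f,\ell_x\rangle^2\lambda(x)Z(x)\,dx .$$

*Theorem 1.* Assume (4)–(6), and let $Z\ge0$ be any nonzero element of $L^2(D)$. With probability tending to one, $M_n$ has a minimizer $\hat h$ on $(0,H]$. It satisfies $\hat h\to0$ and $n\hat h\to\infty$ in probability, and
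$$\|\hat g_{\hat h}-G-L_n\|_r=o_P(n^{-1/2}).$$
Consequently $\sqrt n(\hat g_{\hat h}-G)$ converges in law to $\mathbb G$. The same holds for the fast criterion.

If $g$ is bounded, then $EZ(x)^2=g(0)<\infty$, so almost every realization is square integrable. Of Guan's cumulant conditions, only boundedness of the PCF is therefore needed.

*Proof.* Constants $C$ depend on $Z$ only through an upper bound for $\|Z\|_{L^2}$. Positive constants $c$ may depend on $Z$.

**Step 1: the bias.** The function $\gamma$ has an integrable Fourier transform and no zero in the disc $|u|\le r_1$. By the local form of Wiener's lemma (Reiter and Stegeman 2000), there is $\mu\in L^1(\mathbb R^2)$ with $1/\gamma(u)=\int e^{i\xi\cdot u}\mu(\xi)\,d\xi$ in that disc. Put $m_Z=(2\pi)^{-2}|\hat Z|^2*\mu$, where $\hat Z$ is the Fourier transform of $Z$. For $|u|,t\le r_1$,
$$\Gamma_Z(u)=\int e^{i\xi\cdot u}m_Z(\xi)\,d\xi,\qquad G(t)=\int J_0(t|\xi|)m_Z(\xi)\,d\xi,\qquad\int|m_Z|\le C.\tag{7}$$
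Hence $G$ is continuous on $[0,r_1]$ and bounded by $C$. The Bessel function satisfies $|J_0(v)|+|J_0'(v)|\le Cv^{-1/2}$. For $t\le r$ and $|s-t|\le h\le t/2$, this gives
$$|G(s)-G(t)|\le C(h/t)^{1/2}\eta(h),\qquad \eta(h)=\int\min\{h|\xi|,(h|\xi|)^{-1}\}^{1/2}|m_Z(\xi)|\,d\xi.\tag{8}$$
Here $\eta\le C$, and $\eta(h)\to0$ as $h\to0$ by dominated convergence.

Let $b(h)=\|k_h*G-G\|_r^2$. We claim that
$$ch^2\le b(h)\le C\{h^2+h\eta(h)^2\},\qquad 0<h\le H.\tag{9}$$
For the upper bound, use boundedness when $t<2h$ and (8) otherwise.

For the lower bound, the Cauchy–Schwarz inequality gives $\Gamma_Z(u)\le G(0)|D|/\gamma(u)$, and $G(0)>0$. By (6), there are $\beta<1$ and $\delta>0$ such that $G\le2\beta G(0)$ on $[0,(1+\delta)H]$. If $t\le\delta h$, the density $k_h(t-\cdot)$ gives mass at most $1/2+C\delta$ to the positive half-line. After decreasing $\delta$, we obtain $G(t)-k_h*G(t)\ge c$ for all $t\le\delta h$ and $h\le H$. This proves (9).

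**Step 2: bounds for the smoothing operators.** The divisor $|x-y|$ in (1) causes infinite variance, as Jalilian *et al.* (2019) observed for series estimators, so we truncate. Let $\varepsilon=1/(n\log n)$ and $\chi=1_{(\varepsilon,r_1]}$. The expected number of pairs within distance $\varepsilon$ is at most $C/\log^2n$. Outside an event of vanishing probability, we may therefore insert $\chi(|x-y|)$ in every sum over pairs.

Integral kernels are taken with respect to $2\pi s\,ds$. Let $K_h$ be the operator with kernel
$$\phi_h(t,s)=1_{[0,r]}(t)\chi(s)k_h(t-s)/(2\pi s).$$
Let $\Pi$ be multiplication by $1_{(\varepsilon,r]}$, and put
$$A_h=K_h-\Pi,\qquad\Theta_h=K_h^*K_h,\qquad\Psi_h=\Theta_h-\Pi K_h-K_h^*\Pi=A_h^*A_h-\Pi .$$

Fix $a\in(0,H]$, take $h,h'\in[a/2,a]$, and write $\theta=|h-h'|/a$. Define
$$\psi_s(t)=\frac{\chi(s)1\{|t-s|\le2a\}}{as},\qquad\mathcal Kf=\int\psi_sf(s)\,2\pi s\,ds,\qquad\|f\|_*^2=\int_0^{r_1}f(s)^2s^{1/2}ds .$$
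For $f$ supported in $[0,r_1]$,
$$\|\psi_s\|^2\le C\chi(s)\Big(\frac1{as}+\frac1{s^2}\Big),\qquad\|\mathcal Kf\|\le C\min\{\sqrt{\log n}\,\|f\|,\ \|f\|_*\}.\tag{10}$$
The first bound is immediate. For the second, the range $s\ge a$ contributes at most $C\|f\|$, because $t\le3s$ there. The contribution of $s<a$ is supported in $[0,3a]$ and has norm at most $C\int\chi|f|\,ds$. Apply the Cauchy–Schwarz inequality to this integral.

The first bound in (10) also gives the Hilbert–Schmidt estimate $\|\mathcal K\|_{HS}^2\le C(a^{-1}+\log n)$.

By (5), $|\phi_h(t,s)|\le C\psi_s(t)$ and $|\phi_h-\phi_{h'}|(t,s)\le C\theta\psi_s(t)$. For $\Xi=\Theta$ or $\Xi=\Psi$, we have
$$|\Xi_h(s,s')|\le C\langle\psi_s,\psi_{s'}\rangle,\qquad|\Xi_h-\Xi_{h'}|(s,s')\le C\theta\langle\psi_s,\psi_{s'}\rangle.\tag{11}$$
For the terms involving $\Pi$, note that $\langle\psi_s,\psi_{s'}\rangle\ge\chi(s)\chi(s')/(as')$ when $|s-s'|\le a$, as is seen by integrating over $s\le t\le s+a$. The majorant in (11) is the kernel of $\mathcal K^*\mathcal K$. Thus $\Xi_h$ has operator norm at most $C\log n$, and $\|\Xi_h\|_{HS}^2\le Ca^{-1}\log^2n$.

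Truncation changes $k_h*G$ by at most $C\min(1,\varepsilon/a)$, and only on $[0,\varepsilon+a]$. Hence $\|A_hG\|$ and $\|K_hG-G\|_r$ both lie within $C\varepsilon$ of $b(h)^{1/2}$. Since $k_h-k_{h'}$ integrates to zero, the proof of the upper bound in (9) also applies to increments. We obtain
$$\|A_hG\|+\|K_hG-G\|_r\le C(\sqrt a+\varepsilon),\qquad\|(K_h-K_{h'})G\|\le C\theta(\sqrt a+\varepsilon).\tag{12}$$

**Step 3: two exact expansions.** We use two standard facts about multiple Poisson integrals $I_j$ (Last 2016, Section 3). First, for $q\in L^1(\nu^j)$,
$$\sum^{\ne}q(x_1,\dots,x_j)=\sum_{B\subset\{1,\dots,j\}}I_{|B|}(q_B),$$
where $q_B$ is obtained by integrating the variables outside $B$ against $\nu$, and $I_0$ is the identity. Second, for $j\ge1$, $I_j(q)$ has mean zero and second moment at most $j!\int q^2d\nu^j$.

For $f$ supported in $[0,r_1]$, direct calculation gives
$$\int w(x,y)f(|x-y|)\,\nu(dy)=\frac{\langle f,\ell_x\rangle}{2n},\qquad\iint w^2f(|x-y|)^2\,d\nu^2\le\frac C{n^2}\|f\|^2.\tag{13}$$
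Also $\int\ell_x\,\nu(dx)=2nG$, and Jensen's inequality gives $\sup_x\|\ell_x\|\le C$. Therefore
$$S(f):=\sum^{\ne}w(x,y)f(|x-y|)=\langle f,G+L_n\rangle+U(f),\qquad EU(f)^2\le Cn^{-2}\|f\|^2,\tag{14}$$
where $U(f)=I_2(wf)$. In particular, on $[0,r]$,
$$\hat g_h=K_h(G+L_n)+V_h,\qquad V_h(t)=U(\phi_h(t,\cdot)).$$

For a symmetric kernel $\Xi$, define
$$\begin{aligned}
T_2(h)&=2\sum^{\ne}w(x,y)^2\|\phi_h(\cdot,|x-y|)\|^2,\\
T_3[\Xi]&=4\sum^{\ne}w(x,y)w(x,z)\,\Xi(|x-y|,|x-z|),\\
T_4[\Xi]&=\sum^{\ne}w(x,y)w(z,z')\,\Xi(|x-y|,|z-z'|),\\
Y[\Xi]&=n^{-2}\sum_{x\in N}\langle\ell_x,\Xi\ell_x\rangle .
\end{aligned}$$
By (13), $ET_3[\Xi]=EY[\Xi]$. Sorting pairs of pairs by the number of events they share gives
$$\|\hat g_h\|_r^2=T_2(h)+T_3[\Theta_h]+T_4[\Theta_h],\qquad M_n(h)=T_2(h)+T_3[\Theta_h]+T_4[\Psi_h].$$
The fast criterion has $T_3[\Psi_h]$ in place of $T_3[\Theta_h]$.

Now expand $T_4[\Xi]$. The sets $B$ of size at most one contribute $\langle G,\Xi G\rangle+2\langle L_n,\Xi G\rangle$. The sets $\{1,2\}$ and $\{3,4\}$ contribute $2U(\Xi G)$. The other four sets of size two contribute $\langle L_n,\Xi L_n\rangle-Y[\Xi]$. Write $W[\Xi]$ for the sum of the terms of orders three and four. Substitution yields
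$$\begin{aligned}
R_n(h)&=T_2(h)+\|K_h(G+L_n)-G\|_r^2+2U\big(K_h^*(K_hG-G)\big)+(T_3-Y+W)[\Theta_h],\\
M_n(h)&=M_0+T_2(h)+\|A_h(G+L_n)\|^2+2U(A_h^*A_hG)+T_3[\Theta_h]+(W-Y)[\Psi_h].
\end{aligned}$$
Here and below, $M_0$ denotes a random variable that does not depend on $h$.

**Step 4: uniform control of the remainders.** Put
$$\rho(h)=n^{-1}+(n^2h)^{-1}+h^4 .$$
Let $X(h)$ be either of the two $U$ terms above, or one of $W[\Xi_h]$, $Y[\Xi_h]-EY[\Xi_h]$ and $T_3[\Xi_h]-ET_3[\Xi_h]$. We show that, for $h,h'\in[a/2,a]$,
$$EX(h)^2\le\sigma^2,\qquad E\{X(h)-X(h')\}^2\le\theta^2\sigma^2,\qquad\sigma^2=Cn^{-5/4}\rho(a)\log^3n.\tag{15}$$
The second bound is proved in the same way as the first, using the increment bounds of Step 2.

By (10), (12) and (14), each $U$ term has second moment at most $Cn^{-2}(a+\varepsilon^2)\log n$. This suffices because $n^{-3/4}a\le n^{-1}+a^4$.

The variance of $Y[\Xi_h]$ is at most $Cn^{-3}\log^2n$. A third-order term of $W[\Xi_h]$ has kernel $w(x,y)(\Xi_h\ell_z)(|x-y|)/(2n)$, so by (13) it obeys the same bound. The fourth-order term has second moment at most $Cn^{-4}\|\Xi_h\|_{HS}^2\le Cn^{-4}a^{-1}\log^2n$.

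It remains to treat $T_3[\Xi_h]$. Its kernel is bounded by $Cn^{-4}\bar q$, where $\bar q(x,y,z)=\langle\psi_{|x-y|},\psi_{|x-z|}\rangle$. Let $\bar q_B$ be the integral of $\bar q$ against $Z$ in the variables outside $B$. The term of the expansion indexed by $B\neq\emptyset$ has second moment at most
$$Cn^{-2-|B|}\,\bar q_\emptyset\,\sup\bar q_B .$$
Put $v(u)=\|\psi_{|u|}\|$ and $d=a^{-1}+n$. By (10),
$$\|v\|_{L^2}^2\le Ca^{-1}\log n,\qquad\|v\|_{L^4}^2\le Cd\log n,\qquad\sup v^2\le Cnd\log^2n .$$
Applying (10) to the circular means of $Z$ about $x$ gives $\|\int\psi_{|x-z|}Z(z)\,dz\|\le C\sqrt{\log n}$. Hölder's inequality then gives
$$\bar q_\emptyset+\bar q_x\le C\log n,\qquad\bar q_y\le C\sqrt{\log n}\,\|v\|_{L^2},\qquad\bar q_{xy}\le C\sqrt{\log n}\,\sup v,$$
$$\bar q_{yz}\le C\|v\|_{L^4}^2,\qquad\bar q_{xyz}\le\sup v^2 .$$
The remaining cases follow by exchanging $y$ and $z$. Hence
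$$\operatorname{Var}T_3[\Xi_h]\le C(n^{-3}a^{-1/2}+n^{-4}d)\log^3n\le Cn^{-3/2}\rho(a)\log^3n,$$
and (15) is proved.

Each $X$ is continuous in $h$. On the $j$th dyadic subdivision of $[a/2,a]$, its largest increment has root mean square at most $2^{-j/2}\sigma$. Summing over $j$ gives $E\sup_{[a/2,a]}X^2\le C\sigma^2$. Now sum over $a=H2^{-i}$, $i\ge0$. Since $\sum_i\rho(H2^{-i})^{-1}\le Cn\log n$,
$$E\sup_{0<h\le H}\{X(h)/\rho(h)\}^2\le Cn^{-1/4}\log^4n\to0 .$$
We have shown that
$$R_n(h)=T_2(h)+\|K_h(G+L_n)-G\|_r^2+o_P(\rho(h)),\tag{16}$$
$$M_n(h)=M_0+T_2(h)+\|A_h(G+L_n)\|^2+\frac2n\int\langle\Pi\ell_x,A_h\ell_x\rangle\lambda Z\,dx+o_P(\rho(h)).\tag{17}$$
Both hold uniformly over $h\in(0,H]$ and over bounded sets of $Z$ in $L^2$. For the fast criterion the integral in (17) is absent.

**Step 5: the minimizer.** Fix $Z$. Since $|u|^{-1/2}$ is locally square integrable,
$$\int\|\ell_x\|_*^2Z(x)\,dx\le C\iint Z(x)Z(y)^2|x-y|^{-1/2}\,dx\,dy\le C .$$
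The process $N$ is a sum of $n$ independent Poisson processes of intensity $\lambda Z$. By the central limit theorem in Hilbert space, $\sqrt nL_n$ converges in law for $\|\cdot\|_*$, and its restriction to $[0,r]$ converges to $\mathbb G$.

Consider the seminorms
$$e_n(f)=\sup_{h\le n^{-1/8}}\{\|A_hf\|+\|K_hf-f\|_r\}.$$
They are bounded by $C\|f\|_*$ and tend to zero for continuous $f$. They therefore tend to zero uniformly on $\|\cdot\|_*$-compact sets. Tightness and dominated convergence give
$$e_n(L_n)=o_P(n^{-1/2}),\qquad\int e_n(\ell_x)Z(x)\,dx\to0.\tag{18}$$

For $h>n^{-1/8}$ we have $\rho(h)\ge n^{-1/2}$, while $\|A_hL_n\|^2$ and the integral term in (17) are uniformly $O_P(1/n)$. Combining the two ranges of $h$, and using $h^4=O(b(h))$, we find uniformly on $(0,H]$ that
$$M_n(h)=M_0+T_2(h)+b(h)+o_P\{n^{-1}+(n^2h)^{-1}+b(h)\}.\tag{19}$$

By (13), $ET_2(h)\le Cn^{-2}(h^{-1}+\log n)$. For a lower bound, take $\Delta=[s_0,2s_0]$ with $0<3s_0\le r$. For large $n$, keeping only the distances in $\Delta$ gives
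$$T_2(h)\ge\frac{c_0S(1_\Delta)}{n^2h}\quad(h\le s_0/2),\qquad S(1_\Delta)=\langle1_\Delta,G\rangle+O_P(n^{-1/2}),\tag{20}$$
where $c_0>0$ depends on $\Delta$ but not on $Z$. Choose $s_0$ so small that $G>0$ on $\Delta$. Together with (9), this shows that with probability tending to one,
$$T_2(h)+b(h)\ge c\{(n^2h)^{-1}+b(h)\}\quad\text{for all }h\le H .$$
By (19), with probability tending to one the continuous function $M_n$ tends to infinity as $h\to0$, and so has a minimizer.

Since $b(h)=o(h)$, there are $h_n^*$ with $nh_n^*\to\infty$ and $nb(h_n^*)\to0$. For these, $M_n(h_n^*)=M_0+o_P(1/n)$. Comparison with $M_n(\hat h)$ gives
$$(n^2\hat h)^{-1}+b(\hat h)=o_P(1/n).$$
Hence $n\hat h\to\infty$ and $\hat h\to0$ in probability.

Finally, (14) and the dyadic argument of Step 4 give $E\sup_{[a/2,a]}\|V_h\|^2\le Cn^{-2}(a^{-1}+\log n)$. For each $\kappa>0$ it follows that
$$nE\sup_{\kappa/n\le h\le H}\|V_h\|^2\le C/\kappa+o(1).$$
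Thus $\|V_{\hat h}\|=o_P(n^{-1/2})$. With probability tending to one,
$$\|\hat g_{\hat h}-G-L_n\|_r\le b(\hat h)^{1/2}+C\varepsilon+e_n(L_n)+\|V_{\hat h}\|,$$
and each term on the right is $o_P(n^{-1/2})$. □

Guan also proposed dividing (1) by $\int_{-1}^{\min(1,t/h)}k$. This divisor lies in $[1/2,1]$, is Lipschitz in $t/h$, and equals one for $t\ge h$. It affects no estimate above except the lower bound in (9), of which only $b(h)\ge ch^4$ was used. Theorem 1 therefore holds for the corrected estimator whenever its squared bias is at least $ch^4$ on $(0,H]$. That condition excludes constant $Z$.

# 3. LOWER BOUNDS

## 3.1 A bound for all estimators

For a bounded measurable function $\beta$ on $D$, let $E_\beta$ and $G_{n,\beta}$ be the expectation and the realized PCF under the field $Z(1+\beta/\sqrt n)$.

*Theorem 2.* Under the conditions of Theorem 1, every sequence of estimators $\tilde g_n$ and every $\kappa>0$ satisfy
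$$\sup_F\liminf_{n\to\infty}\max_{\beta\in F}E_\beta\min\{n\|\tilde g_n-G_{n,\beta}\|_r^2,\kappa\}\ge E\min\{\|\mathbb G\|_r^2,\kappa\},$$
where $F$ runs over finite sets of bounded functions. Equality holds for $\hat g_{\hat h}$.

*Proof.* The log likelihood ratio of $\beta$ against $0$ is
$$n^{-1/2}I_1(\beta)-\tfrac12\int\beta^2\lambda Z\,dx+o_P(1),$$
so the model is locally asymptotically normal. By (3),
$$\sqrt n(G_{n,\beta}-G)\to\int\beta(x)\,\ell_x\,\lambda(x)Z(x)\,dx .$$
The adjoint of this derivative sends $f$ to the function $x\mapsto\langle f,\ell_x\rangle$ in $L^2(\lambda Z\,dx)$. The local asymptotic minimax theorem (van der Vaart and Wellner 1996, Theorem 3.11.5) bounds the left side by the expected loss of the centered Gaussian element whose variance at $f$ is the squared norm of that function. This element is $\mathbb G$.

By Theorem 1 and Le Cam's third lemma, $\sqrt n(\hat g_{\hat h}-G_{n,\beta})$ converges in law to $\mathbb G$ under every $\beta$. This gives equality. □

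## 3.2 Oscillating fields

Translate $D$ so that it contains a disc about the origin. Fix a continuous $\zeta_0$ supported in that disc, with $0\le\zeta_0\le1$ and $\zeta_0(0)=1$. Let $e=(1,0)$. Choose $\Delta$ as in (20), small enough that $\Gamma_{\zeta_0}(te)>0$ for $t\in\Delta$, and a smooth nonzero $\varphi\ge0$ supported in $\Delta$. Put
$$\alpha(\zeta)=\int\varphi(t)t^{-1/2}\Gamma_\zeta(te)\,dt,$$
so that $\alpha(\zeta_0)>0$.

*Lemma 1.* Let $\bar Z$ and $\zeta$ be fixed bounded functions on $D$ with $\bar Z-|\zeta|\ge1/2$ and $\alpha=\alpha(\zeta)>0$. Let
$$Z(x)=\bar Z(x)+\zeta(x)\cos(\omega x_1),$$
where $\omega=\omega_n\to\infty$ and $\omega=O(n)$. There is $c_1>0$, independent of $\bar Z$, $\zeta$ and $\omega$, such that with probability tending to one:

(a) $R_n(h)\ge c_1\alpha^2/\omega$ for all $h\in[1/\omega,H]$;

(b) if $\omega=\alpha n$, then $R_n(h)\ge c_1\alpha/n$ for all $h\in(0,H]$.

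*Proof.* Let $\mathcal Ff=\int\varphi(t)e^{i\omega t}f(t)\,dt$. Then $|\mathcal Ff|$ is at most a constant, depending only on $\varphi$, times $\|f\|_r$.

We first evaluate $\mathcal FG$. Products of increasingly separated translates of $L^2$ functions tend to zero in $L^1$. Hence
$$m_Z=m_{\bar Z}+\tfrac14m_\zeta(\cdot-\omega e)+\tfrac14m_\zeta(\cdot+\omega e)+o(1)\quad\text{in }L^1.\tag{21}$$
Put $j_\omega(s)=\sqrt\omega\,\mathcal F[J_0(s\,\cdot)]$. For $s\ge\omega/2$ this is bounded, by the decay of $J_0$. For $s\le\omega/2$ it is $O(\omega^{-1/2})$: write $J_0(st)$ as the mean of $e^{ist\cos\vartheta}$ over $\vartheta$ and integrate by parts in $t$.

For fixed $\xi$ we have $|\xi\pm\omega e|=\omega\pm\xi_1+o(1)$. The expansion $J_0(v)=\{2/(\pi v)\}^{1/2}\cos(v-\pi/4)+O(v^{-3/2})$ then gives
$$j_\omega(|\xi\pm\omega e|)\to\frac{e^{i\pi/4}}{\sqrt{2\pi}}\int\varphi(t)t^{-1/2}e^{\mp i\xi_1t}\,dt .$$
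By (7), (21) and dominated convergence,
$$\sqrt\omega\,|\mathcal FG|\to\alpha/\sqrt{8\pi}.\tag{22}$$

Next, $\mathcal F\hat g_h=S(f_h)$, where
$$f_h(s)=\frac{e^{i\omega s}}{2\pi s}\int k(v)e^{i\omega hv}\varphi(s+hv)\,dv .$$
The function $v\mapsto k(v)\{\varphi(s+hv)-\varphi(s)\}$ has total variation at most $Ch$. With $\hat k$ the Fourier transform of $k$, integration by parts gives
$$|f_h(s)-\hat k(\omega h)f_0(s)|\le C1\{s\le r_1\}/(\omega s).$$
Since $G$ is bounded, $S$ applied to the right side has mean $O(1/\omega)$. By (14), $S(f_0)=\mathcal FG+\mathcal FL_n+O_P(1/n)$.

Moreover, $\mathcal F\ell_x$ is bounded and tends to zero for each $x$. Indeed, along the ray from $x$ at angle $\vartheta$, the frequencies involved are $\omega$ and $\omega(1\pm\cos\vartheta)$, so the Riemann–Lebesgue lemma applies for almost every $\vartheta$. It follows that $nE|\mathcal FL_n|^2\to0$. Altogether, uniformly in $h$,
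$$\mathcal F(\hat g_h-G)=\{\hat k(\omega h)-1\}\mathcal FG+o_P(\omega^{-1/2}).$$
Since $\sup_{v\ge1}|\hat k(v)|<1$, (22) proves (a).

For (b) it remains to consider $h\le1/(\alpha n)$. There $\rho(h)=O\{(n^2h)^{-1}\}$. The fields $Z$ are bounded in $L^2$, and $G\ge1/4$. Thus (16) and (20) give $R_n(h)\ge c_1/(n^2h)\ge c_1\alpha/n$, after decreasing $c_1$ if necessary. □

The next lemma combines infinitely many such oscillations into one field.

*Lemma 2.* Let $1=n_0<n_1<\cdots$, and let $Z_0,Z_1,\dots$ be bounded nonnegative functions on $D$ with
$$\|Z_j-Z_{j-1}\|_{L^{4/3}}=O(2^{-j}/n_{j-1}).$$
Let $Z$ be their limit in $L^{4/3}$. At $n=n_j$, the laws of $N$ under $Z$ and $Z_j$ differ by $O(2^{-j})$ in total variation. The functions $\Gamma_Z$ and $\Gamma_{Z_j}$ differ by $o(1/n_j)$ in $L^2(\{|u|\le r\})$, and so do their circular means.

*Proof.* We have $\|Z-Z_j\|_{L^{4/3}}=O(2^{-j}/n_j)$. The total variation distance is at most $n_j\int\lambda|Z-Z_j|$. The second assertion follows from Young's inequality $\|f*f'\|_{L^2}\le\|f\|_{L^{4/3}}\|f'\|_{L^{4/3}}$. □

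## 3.3 Results

We first show that the bandwidth in Theorem 1 has to depend on the data.

*Theorem 3.* Assume (4)–(6).

(a) For every $Z$ as in Theorem 1 and every $\kappa>0$, there is $c>0$ such that
$$P\Big\{\inf_{h\le\kappa/n}nR_n(h)\ge n\|L_n\|_r^2+c\Big\}\to1 .$$

(b) Let $h_n\to0$, $nh_n\to\infty$ and $\delta_n\to0$. There is a continuous $Z$ with $1/2\le Z\le3/2$ on $D$ such that, along a subsequence,
$$P\Big\{\inf_{h_n\le h\le H}R_n(h)\ge\delta_nh_n\Big\}\to1 .$$

*Proof.* By (9) and (18), $\|K_h(G+L_n)-G\|_r^2=\|L_n\|_r^2+o_P(1/n)$ uniformly over $h\le\kappa/n$. Part (a) follows from (16) and (20), with $\Delta$ chosen as in Step 5.

For (b), enlarge $\delta_n$ so that $\delta_nh_n\ge1/n$. Start from $Z_0=1$ and $n_0=1$. Put $a_j=2^{-j-1}/n_{j-1}$ and
$$Z_j=Z_{j-1}+a_j\zeta_0\cos(x_1/h_{n_j}).$$
By Lemma 1(a), we can choose $n_j>n_{j-1}$ so large that, under $Z_j$, the infimum is at least $4\delta_{n_j}h_{n_j}$ with probability at least $1-1/j$. The functions $Z_j$ converge uniformly, and Lemma 2 transfers the bound to their limit. □

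It follows that every nonrandom bandwidth sequence $h_n$ is inefficient for some continuous field. If $\liminf nh_n<\infty$, use (a). Otherwise apply (b) to $\min(h_n,n^{-1/2})$, with $\delta_n$ decreasing slowly, to see that $nR_n(h_n)$ is not bounded in probability. For the rule of Stoyan and Stoyan, the squared error can be $n^{-1/2-o(1)}$ or larger along a subsequence. LSCV gives $O_P(1/n)$ for the same field.

Next, square integrability cannot be weakened on the $L^p$ scale, even if the bandwidth is chosen with knowledge of $G$.

*Theorem 4.* Assume (4)–(6). There is a function $Z\ge1$ on $D$, belonging to $L^p(D)$ for every $p<2$, such that
$$n\inf_{0<h\le H}R_n(h)\to\infty$$
in probability along a subsequence.

*Proof.* We confine the oscillations to thin strips, as in Knapp's example from Fourier restriction theory. Start from $Z_0=1$ and $n_0=1$. Let $p_j=2-1/(2j)$ and
$$\zeta_j(x)=(j/d_j)^{1/2}\zeta_0(x_1,x_2/d_j),\qquad0<d_j\le1 .$$
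Then
$$\alpha(\zeta_j)=j\alpha(\zeta_0),\qquad\|\zeta_j\|_{L^p}=j^{1/2}d_j^{1/p-1/2}\|\zeta_0\|_{L^p}.$$
Choose $d_j$ so small that $\|\zeta_j\|_{L^{p_j}}\le2^{-j}/n_{j-1}$, and put
$$Z_j=Z_{j-1}+\zeta_j\{1+\cos(\alpha(\zeta_j)n_jx_1)\}.$$
Apply Lemma 1(b) with $\bar Z=Z_{j-1}+\zeta_j$. For $n_j>n_{j-1}$ large enough, under $Z_j$,
$$n_j\inf_hR_{n_j}(h)\ge c_1j\alpha(\zeta_0)$$
with probability at least $1-1/j$. Since $D$ is bounded, the $Z_j$ converge in $L^p$ for every $p<2$. As $p_j\ge4/3$, Lemma 2 completes the proof. □

Finally, Guan's criterion was also formulated for a directional estimator, whose target in a fixed window is $\Gamma_Z$. No analogue of Theorem 1 holds for this target, whatever the estimator.

*Theorem 5.* Assume (4) and (6). For any estimators $\tilde g_n$ and any $\delta_n\to0$, there is a continuous $Z$ with $1/2\le Z\le3/2$ on $D$ such that, along a subsequence,
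$$P\Big\{\int_{|u|\le r}\{\tilde g_n(u)-\Gamma_Z(u)\}^2du\ge\delta_n\Big\}\to1 .$$

*Proof.* We may assume $\delta_n\ge1/n$. Take $Z_0$, $n_0$ and $a_j$ as in the proof of Theorem 3. At stage $j$, consider the fields $Z_{j-1}+a_j\zeta_0\cos(\omega x_1)$. By (7) and (21), their targets are
$$\Gamma_{Z_{j-1}}(u)+\tfrac12a_j^2\Gamma_{\zeta_0}(u)\cos(\omega u_1)+o(1),$$
uniformly for $|u|\le r$ as $\omega\to\infty$. The middle term tends weakly to zero, and its $L^2$ norm has a positive limit. Hence infinitely many of these targets are pairwise at distance at least some $\tau_j>0$.

Choose $n_j>n_{j-1}$ with $4\delta_{n_j}^{1/2}<\tau_j$. At this fixed $n_j$, the Kullback–Leibler divergences between the corresponding Poisson laws are at most $Cn_j$. Apply Fano's inequality to a sufficiently large finite subfamily. It gives a member $Z_j$ under which the $L^2$ error of $\tilde g_{n_j}$ is at least $\tau_j/2$ with probability at least $1-1/j$. Now apply Lemma 2. □

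Theorems 2 and 5 concern all estimators, whereas Theorems 3 and 4 concern the kernel estimator (1). Whether a different estimator of $G$ keeps the rate $n^{-1/2}$ on $L^p$ for some $p<2$ is not settled here.
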